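\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\glip}{g-lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Lip}{Lip}
\def\epsilon{\varepsilon}

\title{Lipschitzian SLLNs from the Scalar Strong Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the strong law of large numbers in the Lipschitz pseudometric due to Tian and Royset [arXiv:2607.20411, 2026]. One elementary lemma covers both their separability condition and their model-theoretic condition. The only limit theorems used are the scalar strong law and dominated convergence. The proof also removes a measurability hypothesis from the theorem and the totally Borel hypothesis from its slicewise version.
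\end{abstract}

\section{Introduction}

Stationary points of a nonsmooth stochastic program can be estimated from data only if sampling preserves first-order information about the objective. A strong law of large numbers (SLLN) in the Lipschitz pseudometric guarantees that it does. This note derives such a law directly from the SLLN for real-valued random variables.

Consider independent and identically distributed (iid) random variables $\bm\xi,\bm\xi^1,\bm\xi^2,\ldots$ on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with values in a measurable space $(\Xi,\cA)$ and common law $P$. An integrand $f:\Xi\times\reals^d\to\reals$ gives rise to the \emph{population} and \emph{sample-average} objectives
\[
Ef(x)=\Ex[f(\bm\xi,x)],\qquad E^\nu f(x)=\tfrac1\nu\textstyle\sum_{i=1}^\nu f(\bm\xi^i,x),\qquad x\in X\subset\reals^d.
\]
Tian and Royset \cite[Theorem~3.6]{TR26} proved the \emph{Lipschitzian SLLN}
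\begin{equation}\label{eq:slln}
d_X(E^\nu f,Ef)\to0,\qquad\mathbb P\text{-almost surely (a.s.)},
\end{equation}
where $d_X$ is the Lipschitz pseudometric. On an open set $X$, this law implies uniform convergence of limiting and Clarke subdifferentials \cite[Proposition~5.2]{TR26}. An integrable Lipschitz modulus does not suffice for \eqref{eq:slln}; see \cite{TR25} and \cite[Proposition~3.2]{TR26}. Their theorem therefore asks that the slices $f(\xi,\cdot)$ either lie in a separable subspace of the Lipschitz space, or be uniformly definable in an NIP structure on each of countably many pieces of $\Xi$.

The two cases have separate proofs in \cite{TR26}. The first uses Bochner integration and the SLLN in Banach spaces \cite[Corollary~7.10]{LT91}. The second shows that the difference quotients of $f$ form a Vapnik--Chervonenkis (VC) subgraph class on each piece, invokes a uniform entropy bound and a Glivenko--Cantelli theorem \cite[Theorems~2.6.7 and~2.8.1]{VW23}, and then joins the pieces by a tail estimate.

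We replace all of these tools by one lemma, which we prove in full. If \eqref{eq:slln} fails, there is a set of positive probability with the following property: given finitely many of its nonnull subsets, a single difference quotient takes values on both sides of a fixed gap on every one of them. One application of this property contradicts separability, and repeated application contradicts the definition of NIP. The property itself is van Handel's \emph{weak density} \cite{vH13}, which he obtained for bounded classes from partitions of the sample space and weak compactness. Our contribution is a more direct way to reach it. Among the subclasses on which the uniform law fails, we choose nested ones whose upper and lower envelopes are nearly as close as possible, and we take the monotone limits of those envelopes. Section~\ref{sec:related} gives detailed attributions.

Section~\ref{sec:prel} fixes the definitions, and Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:appl} records two extensions and discusses earlier work. Section~\ref{sec:concl} concludes.

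\paragraph{Notation.}
We write $\nats=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$, and $\|\cdot\|$ is the Euclidean norm. For an integrable $h:\Xi\to\reals$, put $\Ex h=\Ex[h(\bm\xi)]$ and $\Ex^\nu h=\frac1\nu\sum_{i=1}^\nu h(\bm\xi^i)$. We shorten $\{\xi\in\Xi\mid h(\xi)>\beta\}$ to $\{h>\beta\}$. Countable sets may be finite, and an empty supremum of nonnegative numbers is $0$.

\section{Preliminaries}\label{sec:prel}

\subsection{Lipschitz norm and pseudometric}

Let $0\in X\subset\reals^d$. For functions $h$ and $g$ that are real-valued on $X$, set
\[
\glip_X h=\sup_{x,y\in X,\ x\ne y}\frac{|h(x)-h(y)|}{\|x-y\|},\qquad
\|h\|_{\lip}=\max\{|h(0)|,\glip_X h\},
\]
and $d_X(h,g)=\|h-g\|_{\lip}$. The functions $h:X\to\reals$ with $\|h\|_{\lip}<\infty$ form the normed space $\Lip(X)$.

\subsection{Null sets}

The outer probability of an arbitrary set $D\subset\Xi$ is $P^*(D)=\inf\{P(B)\mid D\subset B\in\cA\}$. We call $D$ \emph{null} if $P^*(D)=0$, that is, if $D$ lies in a measurable set of probability zero, and \emph{nonnull} otherwise. A property holds \emph{almost everywhere (a.e.) on $D$} if the points of $D$ where it fails form a null set. Countable unions of null sets are null. Hence, if countably many sets cover $\Xi$ up to a null set, then any nonnull set has a nonnull intersection with one of them.

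\subsection{Definability and NIP}

Let $\cM$ be a first-order structure with universe $\reals$ that expands the ordered field $\mathcal R=(\reals,+,\cdot,<,0,1)$. A function is \emph{definable} in $\cM$ if its graph is the solution set of a formula of $\cM$ with real parameters. A formula $\psi(z;a)$, in tuples of variables $z$ and $a$, has the \emph{independence property} if, for every $n\in\nats$, there are real tuples $a_i$, $i\in[n]$, and $z_J$, $J\subset[n]$, such that
\begin{equation}\label{eq:ip}
\cM\models\psi(z_J;a_i)\quad\iff\quad i\in J.
\end{equation}
The structure is \emph{NIP} if none of its formulas has this property; see \cite{Las92} and \cite[Definition~2.2]{TR26}. These definitions are all the model theory we need.

\section{The SLLN in the Lipschitz Pseudometric}\label{sec:main}

Our standing hypothesis is \cite[Assumption~3.1]{TR26}.

\begin{assumption}[blanket]\label{as:blanket}
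The set $X\subset\reals^d$ contains $0$, and $f:\Xi\times\reals^d\to\reals$ satisfies:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $f(\cdot,x)$ is $\cA$-measurable for each $x\in\reals^d$, and $f(\cdot,0)$ is integrable;
\item for some integrable $L:\Xi\to[0,\infty)$, almost every slice $f(\xi,\cdot)$ is $L(\xi)$-Lipschitz on $X$.
\end{enumerate}
\end{assumption}

\subsection{Structural assumptions}

\begin{assumption}[separability]\label{as:sep}
Some separable subspace of $\Lip(X)$ contains $f(\xi,\cdot)|_X$ for a.e.\ $\xi\in\Xi$.
\end{assumption}

\begin{assumption}[piecewise uniform definability]\label{as:def}
There are a countable dense set $Q\subset X$ and countably many sets $\Xi_\ell\subset\Xi$ that cover $\Xi$ up to a null set. Each $\Xi_\ell$ comes with an NIP expansion $\cM_\ell$ of $\mathcal R$ and a formula $\phi_\ell(x,r;z)$ of $\cM_\ell$ such that every $\xi\in\Xi_\ell$ has a real parameter tuple $z$ satisfying
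\begin{equation}\label{eq:def}
\cM_\ell\models\phi_\ell(q,r;z)\quad\iff\quad r=f(\xi,q),\qquad\text{for all }q\in Q,\ r\in\reals.
\end{equation}
\end{assumption}

Assumption~\ref{as:sep} is \cite[Assumption~3.3]{TR26}. Assumption~\ref{as:def} is \cite[Assumption~3.5]{TR26} without the requirement that the pieces $\Xi_\ell$ be measurable in the completion of $\cA$.

\subsection{Main results}

The following statement thus contains \cite[Theorem~3.6]{TR26}.

\begin{theorem}[Lipschitzian SLLN]\label{thm:main}
Under Assumption~\ref{as:blanket} and either Assumption~\ref{as:sep} or Assumption~\ref{as:def},
\[
\lim_{\nu\to\infty}d_X(E^\nu f,Ef)=0,\qquad\mathbb P\text{-a.s.}
\]
\end{theorem}

The proof rests on a consequence of the failure of a uniform law. Given levels $\alpha<\beta$, we say that $g:\Xi\to\reals$ \emph{splits} a set $D\subset\Xi$ if both $D\cap\{g<\alpha\}$ and $D\cap\{g>\beta\}$ are nonnull.

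\begin{lemma}[splitting]\label{lem:split}
Let $\cG$ be a countable class of measurable functions on $\Xi$, and let $L$ be an integrable function with $|g|\le L$ for all $g\in\cG$. Suppose that $\sup_{g\in\cG}|\Ex^\nu g-\Ex g|$ fails, with positive probability, to converge to $0$. Then there are levels $\alpha<\beta$ and a nonnull set $A\subset\Xi$ such that, for any $m\in\nats$ and any nonnull $D_1,\ldots,D_m\subset A$, some $g\in\cG$ splits all of $D_1,\ldots,D_m$.
\end{lemma}

The idea is to shrink $\cG$, keeping the failure, until the expected distance between its envelopes can hardly be reduced any further. The functions that do not split a given set form two subclasses whose envelopes are noticeably closer, so neither subclass can carry the failure. Nor can a finite union of such subclasses, and some function is therefore left over.

\subsection{Proofs}

\subsubsection{Proof of Lemma~\ref{lem:split}}

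\emph{Step 1: bad classes are wide.}
Given $\epsilon>0$, call $\cH\subset\cG$ \emph{good} if
\[
\limsup_{\nu\to\infty}\ \sup_{g\in\cH}|\Ex^\nu g-\Ex g|\le\epsilon,\qquad\mathbb P\text{-a.s.},
\]
and \emph{bad} otherwise. By hypothesis, we can fix $\epsilon>0$ for which $\cG$ is bad. The empty class is good, and so is any finite union of good classes.

For nonempty $\cH\subset\cG$, define the envelopes and the \emph{width}
\[
u_\cH=\sup_{g\in\cH}g,\qquad v_\cH=\inf_{g\in\cH}g,\qquad w(\cH)=\Ex[u_\cH-v_\cH].
\]
The envelopes are measurable because $\cH$ is countable, and they are dominated by $L$. The scalar SLLN gives
\begin{equation}\label{eq:sandwich}
\sup_{g\in\cH}|\Ex^\nu g-\Ex g|\le\max\{\Ex^\nu u_\cH-\Ex v_\cH,\ \Ex u_\cH-\Ex^\nu v_\cH\}\to w(\cH),\qquad\mathbb P\text{-a.s.}
\end{equation}
Hence every bad class has width greater than $\epsilon$.

\medskip\noindent
\emph{Step 2: nearly minimal bad classes.}
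Put $\cG_0=\cG$. For $k\in\nats$, choose a bad class $\cG_k\subset\cG_{k-1}$ whose width is within $1/k$ of the infimum of the widths of all bad subclasses of $\cG_{k-1}$. In particular,
\begin{equation}\label{eq:minimal}
w(\cG_k)-w(\cH)\le1/k\qquad\text{for every bad }\cH\subset\cG_k.
\end{equation}
Since the classes are nested, $u_{\cG_k}$ decreases pointwise to some $u$ and $v_{\cG_k}$ increases pointwise to some $v$. Dominated convergence gives $\Ex[u-v]=\lim_k w(\cG_k)\ge\epsilon$, so $\{v<u\}$ is nonnull. Consequently, for some rational numbers $\alpha<\beta$ and $\gamma>0$, the set
\[
A=\{v<\alpha-\gamma\}\cap\{u>\beta+\gamma\}
\]
is nonnull.

\medskip\noindent
\emph{Step 3: splitting.}
Let $D_1,\ldots,D_m\subset A$ be nonnull, and take $k$ with $1/k<\gamma\min_jP^*(D_j)$. If no member of $\cG_k$ splits all of these sets, then $\cG_k$ is the union of the $2m$ classes
\[
\{g\in\cG_k\mid g\le\beta\text{ a.e.\ on }D_j\},\qquad
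\{g\in\cG_k\mid g\ge\alpha\text{ a.e.\ on }D_j\},\qquad j\in[m].
\]
Since $\cG_k$ is bad, one of these classes is bad; call it $\cH$, and let $j$ be its index. As $\cH$ is countable, either $u_\cH\le\beta$ a.e.\ on $D_j$ or $v_\cH\ge\alpha$ a.e.\ on $D_j$. On the other hand, $u_{\cG_k}\ge u>\beta+\gamma$ and $v_{\cG_k}\le v<\alpha-\gamma$ on $D_j$. Thus
\[
h=(u_{\cG_k}-u_\cH)+(v_\cH-v_{\cG_k}),
\]
which is a sum of two nonnegative measurable functions, exceeds $\gamma$ a.e.\ on $D_j$. It follows that
\[
w(\cG_k)-w(\cH)=\Ex h\ge\gamma P(\{h>\gamma\})\ge\gamma P^*(D_j)>1/k,
\]
contrary to \eqref{eq:minimal}.\qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

Take a measurable null set outside of which $f(\xi,\cdot)$ is $L(\xi)$-Lipschitz on $X$. Set $f(\xi,\cdot)=0$ on this set and, under Assumption~\ref{as:def}, delete it from the pieces. This preserves the assumptions, the function $Ef$ and, almost surely, every $E^\nu f$. Now $|f(\xi,x)|\le|f(\xi,0)|+L(\xi)\|x\|$ for $x\in X$, and both $Ef$ and $E^\nu f$ are finite and Lipschitz on $X$.

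Let $Q$ be a countable dense subset of $X$, chosen as in Assumption~\ref{as:def} if that assumption holds. Let $\cG$ be the countable class of difference quotients
\[
g_{x,y}(\xi)=\frac{f(\xi,x)-f(\xi,y)}{\|x-y\|},\qquad x,y\in Q,\ x\ne y.
\]
They are measurable and satisfy $|g_{x,y}|\le L$. Since $E^\nu f-Ef$ is continuous on $X$, its Lipschitz modulus can be computed on $Q$, and so
\[
d_X(E^\nu f,Ef)=\max\Big\{|E^\nu f(0)-Ef(0)|,\ \sup_{g\in\cG}|\Ex^\nu g-\Ex g|\Big\}.
\]
The first term tends to $0$ almost surely by the scalar SLLN. Suppose that the second does not, and let $\alpha$, $\beta$, and $A$ be given by Lemma~\ref{lem:split}. Each structural assumption now leads to a contradiction.

\medskip\noindent
\emph{Separability.}
Let $\{b_k\}_{k\in\nats}$ be dense in the subspace from Assumption~\ref{as:sep}. The sets
\[
\{\xi\in\Xi\mid\|f(\xi,\cdot)-b_k\|_{\lip}<(\beta-\alpha)/2\},\qquad k\in\nats,
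\]
cover $\Xi$ up to a null set, so one of them meets $A$ in a nonnull set $D$. Some $g\in\cG$ splits $D$. Hence there are $\xi,\xi'\in D$ with
\[
\beta-\alpha<g(\xi)-g(\xi')\le\|f(\xi,\cdot)-f(\xi',\cdot)\|_{\lip}<\beta-\alpha,
\]
which is impossible.

\medskip\noindent
\emph{Definability.}
Under Assumption~\ref{as:def}, the set $D=A\cap\Xi_\ell$ is nonnull for some $\ell$. Choose $g_1\in\cG$ splitting $D$, then $g_2\in\cG$ splitting both of the resulting nonnull parts, then $g_3\in\cG$ splitting all four resulting parts, and so on. After $n$ steps, each of the $2^n$ sets
\[
D\cap\bigcap_{i\in J}\{g_i>\beta\}\cap\bigcap_{i\in[n]\setminus J}\{g_i<\alpha\},\qquad J\subset[n],
\]
is nonnull and so contains a point $\xi_J$. Let $z_J$ be a parameter tuple for $\xi_J$ in \eqref{eq:def}. Write $g_i=g_{x_i,y_i}$, put $a_i=(x_i,y_i,\beta\|x_i-y_i\|)$, and consider the formula
\[
\psi(z;x,y,c)\ =\ (\exists r)(\exists s)\ \big[\phi_\ell(x,r;z)\wedge\phi_\ell(y,s;z)\wedge s+c<r\big].
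\]
Since $x_i,y_i\in Q$, \eqref{eq:def} yields
\[
\cM_\ell\models\psi(z_J;a_i)\quad\iff\quad g_i(\xi_J)>\beta\quad\iff\quad i\in J.
\]
This is \eqref{eq:ip}. As $n$ is arbitrary and $\psi$ does not depend on $n$, the structure $\cM_\ell$ is not NIP, a contradiction.\qed

\section{Applications and Related Work}\label{sec:appl}

\subsection{Slicewise definability}

In \cite[Theorem~4.12]{TR26}, the law \eqref{eq:slln} is obtained when almost every slice is definable in one of countably many NIP structures with countable languages. Those structures are also required to be \emph{totally Borel}, that is, to define only Borel sets. This requirement and the universal measurability of analytic sets serve to show that the pieces, one for each formula, are measurable. Theorem~\ref{thm:main} accepts arbitrary pieces, so the enumeration of formulas from \cite{TR26} is enough by itself.

\begin{corollary}[slicewise definability]\label{cor:slice}
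Let Assumption~\ref{as:blanket} hold, and let $\{\cM_j\}_j$ be a countable family of NIP expansions of $\mathcal R$, each with a countable language. If almost every slice $f(\xi,\cdot)$ is definable in some $\cM_j$, then \eqref{eq:slln} holds.
\end{corollary}

\begin{proof}
There are countably many pairs $\ell=(j,\phi)$ in which $\phi(x,r;z)$ is a formula of $\cM_j$. Let $\Xi_\ell$ consist of those $\xi$ for which $\phi$, with some value of $z$, defines the graph of $f(\xi,\cdot)$ in $\cM_j$. These pieces satisfy Assumption~\ref{as:def} for any countable dense $Q\subset X$.
\end{proof}

\subsection{Dependent samples}

\begin{corollary}[dependent samples]
Theorem~\ref{thm:main} and Corollary~\ref{cor:slice} remain true if $\bm\xi^1,\bm\xi^2,\ldots$ all have law $P$ and the sequence is either stationary and ergodic, or pairwise independent.
\end{corollary}

\begin{proof}
Apart from the common law, the proofs use only that $\Ex^\nu h\to\Ex h$ almost surely for each fixed integrable $h$. This is Birkhoff's ergodic theorem in the first case and Etemadi's SLLN \cite{Ete81} in the second.
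\end{proof}

\subsection{Related work}\label{sec:related}

Several ingredients of the proof come from earlier papers.

\begin{itemize}
\item The reduction to difference quotients over $Q$ is taken from \cite[Section~3.3.2]{TR26}, and $\psi$ is a variant of the formula used there. In that paper the reduction serves only the definable case and leads to entropy estimates. Here it serves both cases. The pieces need not be joined, because the contradiction occurs inside one of them.

\item Adams and Nobel \cite{AN10,AN12} proved uniform laws for VC classes under ergodic sampling, without symmetrization, by constructing Boolean independent sets; see also \cite{Kwa12}. The closest precedent for our argument is the work of van Handel \cite{vH13}, which builds on \cite{BFT78}. For measurable $D_j$, the conclusion of Lemma~\ref{lem:split} is his Definition~2.3. His Proposition~2.4 establishes it for uniformly bounded classes with an infinite bracketing number, and he then splits repeatedly, as we do, to obtain independent functions. His proof of that proposition discretizes the range, bounds bracketing numbers through the boundaries of finite partitions of $\Xi$, and extracts a weakly convergent subnet in $L^2$ from a net indexed by all such partitions. We subdivide the class instead of the sample space. The limits are then monotone and sequential, and an unbounded envelope needs no truncation.

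\item Inequality \eqref{eq:sandwich} is the classical bracketing estimate of Blum and DeHardt \cite{Blu55,DeH71}, applied to a single bracket. Passing to nested subfamilies until an oscillation stabilizes is a familiar exhaustion device, found for instance in proofs of Rosenthal's $\ell^1$ theorem \cite{Ros74}. We are not aware of its earlier use with the widths of the classes on which a uniform law fails.
\end{itemize}

\section{Concluding Remarks}\label{sec:concl}

Separability and NIP yield the Lipschitzian SLLN for the same reason: both prevent the difference quotients from splitting a nonnull set indefinitely. On a small ball of $\Lip(X)$ the first split is already impossible, and on an NIP piece the process must stop after finitely many rounds.

The argument gives no rate of convergence, and none holds in the generality of Theorem~\ref{thm:main} \cite[Proposition~3.9]{TR26}. The rate $\nu^{-1/2}$ for finitely many definable pieces under second-moment conditions is a separate result \cite[Theorem~3.8]{TR26}, which we have not reproved.

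\end{document}
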